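# The sharp sample size for the oracle property of OEM with the SCAD penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees that a computable local solution of the SCAD problem has the oracle property require of order $p_1\log(p/p_1)$ observations, as the lasso does, when $p_1$ of $p$ variables are active. For standard Gaussian designs we find the sharp requirement. It is $n=2m\log(p/n)$, where the effective sparsity $m$ depends on the decay of the coefficients and can be far smaller than $p_1$. Above this threshold, the orthogonalising EM (OEM) algorithm, started at zero with a geometric tuning schedule, converges to the oracle estimator. This holds for $p_1=o(n)$, $\log p=o(n)$ and errors with finite variance. Below the threshold, with normal errors, no screening algorithm that admits $n(p/n)^{o(1)}$ variables finds the true model, whatever its computing power. The lasso followed by $k$ convex correction steps needs $(2-o(1))p_1\log(p/n)/k$ observations, so iterating to convergence can reduce the sample size by an unbounded factor. For a family of geometrically decaying coefficients, OEM attains the information-theoretic limit, including its constant.

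**Keywords:** EM algorithm; non-convex optimisation; oracle property; phase transition; variable screening

## 1. Introduction

We study the regression model

$$y=X\beta+\sigma\varepsilon, \tag{1}$$

in which $X$ has columns $x_1,\dots,x_p\in\mathbb R^n$ and $\sigma\ge0$. The support $S$ of $\beta$ has size $p_1\ge1$, and $\beta_{\min}=\min_{j\in S}|\beta_j|$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The smoothly clipped absolute deviation (SCAD) criterion of Fan and Li (2001) is

$$\frac1{2n}\|y-Xb\|^2+\sum_{j=1}^pP_\lambda(|b_j|),\qquad P_\lambda'(t)=\min\Big\{\lambda,\frac{(a\lambda-t)_+}{a-1}\Big\}, \tag{2}$$

with $\lambda>0$ and fixed $a>2$. The oracle estimator $\hat\beta^*$ is the least squares estimator restricted to $S$. It is a local solution of (2) under weak conditions (Fan & Lv, 2011; Kim, Choi, & Oh, 2008). The difficulty is to find it among the other local solutions.

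One approach corrects an initial estimator, usually the lasso, by one or two convex steps (Fan, Xue, & Zou, 2014; Wang, Kim, & Li, 2013; Zou & Li, 2008). Xiong, Dai, and Qian (2017), following Meng (2008), argued that the algorithm should instead be run to convergence. They proved that the limit of OEM has the oracle property when $p=O(n^q)$ with $q<3/2$ and the initial point is suitably consistent. Larger $p$ is covered by Zhang (2010), Wang, Liu, and Zhang (2014) and Loh and Wainwright (2017), and by Ndaoud (2020) for hard thresholding.

For $p\gg n$, these results rest on restricted eigenvalue or similar conditions, either directly or through the initial estimator. With a Gaussian design they need $n$ of order $p_1\log(p/p_1)$. This is already the order at which $\ell_1$ methods succeed (Donoho & Tanner, 2009; Wainwright, 2009). They therefore leave two questions open. How many observations are needed to reach the oracle solution? Does convergence achieve anything that a few steps cannot?

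We answer both questions for standard Gaussian designs. Define the *effective sparsity*

$$m=\max_{j\in S}\ \frac{\sigma^2+\sum_{i:\,|\beta_i|\le|\beta_j|}\beta_i^2}{\beta_j^2}. \tag{3}$$

We prove that OEM reaches $\hat\beta^*$ once $n$ exceeds $2m\log(p/n)$ by any fixed proportion. We then prove a matching lower bound, for each $\beta$, for all algorithms that work by screening. Finally, we show that no bounded number of convex steps attains this threshold when $m=o(p_1)$. In that case OEM can succeed with $n/p_1$ diverging arbitrarily slowly, where the restricted eigenvalue condition fails.

That unequal coefficients can help is known in other settings. Candès, Wakin, and Boyd (2008) observed it for reweighted $\ell_1$ minimisation. Ratios like (3) govern the successive decoders of Fletcher, Rangan, and Goyal (2012) and Joseph and Barron (2014), which know the power assigned to each variable. The latter authors used geometric decay to reach channel capacity, and Section 4 borrows that idea. Sakata and Obuchi (2019) studied SCAD in proportional dimension by the replica method and message passing.

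The closest rigorous result is due to Takeuchi (2024). He obtained a sharp, distribution-dependent threshold for Bayesian message passing, with $n\asymp p_1\log(p/p_1)$ and coefficients drawn from a known distribution. Our results concern the SCAD solution itself, use no prior, and allow arbitrary deterministic coefficients, including those with $m=o(p_1)$. Our lower bound applies to a whole class of algorithms with unlimited iterations.

Section 2 describes the algorithm and Section 3 states the main results. Section 4 treats particular patterns of decay, and Section 5 gives concluding remarks. The Appendix contains the proofs.

## 2. The OEM algorithm

Let $\gamma_1=\|X\|^2/n$ and choose any $d\ge\gamma_1$. OEM (Xiong, Dai, Huling, & Qian, 2016) appends rows to $X$ so that the enlarged matrix has Gram matrix $ndI_p$. It imputes the responses of these rows from the current estimate, and solves the resulting orthogonal problem in closed form. With tuning parameter $\lambda_k$ at step $k$, the update is

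$$\beta^{(k)}=\arg\min_b\Big\{\frac d2\|b-\beta^{(k-1)}\|^2-\frac1n\,b'X'(y-X\beta^{(k-1)})+\sum_jP_{\lambda_k}(|b_j|)\Big\}. \tag{4}$$

We start at $\beta^{(0)}=0$. Fix $\kappa,\nu\in(0,1]$, and let $K$ be the least non-negative integer with $\nu\lambda(1+\kappa/d)^K\ge\|X'y\|_\infty/n$. Set

$$\lambda_k=\nu\lambda(1+\kappa/d)^{K-k}\quad(0\le k\le K),\qquad \lambda_k=\lambda\quad(k>K). \tag{5}$$

For $\nu=1$ this is geometric continuation, as in Wang et al. (2014) and Ndaoud (2020). For $\nu<1$ the parameter falls below its target before returning to it. That variant is needed only when $\beta_{\min}$ is comparable to $\lambda$. The algorithm uses no initial estimator, side constraint or knowledge of $p_1$ or $m$.

## 3. Main results

The quantities $p,\beta,\sigma$ and $\lambda$ may depend on $n$. Fix $\eta\in(0,1)$ and write

$$L=\log(p/n),\qquad \rho=\{n/(2L)\}^{1/2}.$$

**Assumption 3.1.** The entries of $X$ are i.i.d. $N(0,1)$. The errors are independent of $X$ and i.i.d. from a fixed distribution with mean zero and variance one.

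**Assumption 3.2.** As $n\to\infty$, $p/n\to\infty$, $\log p=o(n)$ and $p_1=o(n)$.

**Assumption 3.3.** We have $\lambda\ge(1+\eta)\sigma\sqrt{2\log p/n}$, $\beta_{\min}\ge a\lambda$, and $\mathrm P(\min_{j\in S}|\hat\beta^*_j|\ge a\lambda)\to1$.

**Remark 3.1.** Apart from the factor $1+\eta$, Assumption 3.3 asks only that $\hat\beta^*$ be a stationary point of (2). The law of $\hat\beta^*_S-\beta_S$ is rotation invariant, so its largest entry is at most $(1+o_p(1))\sigma\sqrt{2\log p/n}$ in absolute value. The third condition therefore follows from the first if $\beta_{\min}\ge(a+1)\lambda$.

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold, that $\nu\lambda\le\eta\beta_{\min}/(20a)$, and that*

$$n\ge2(1+\eta)\,m\log(p/n). \tag{6}$$

*There is $\kappa_0=\kappa_0(a,\eta,\nu)>0$ such that, for each fixed $\kappa\le\kappa_0$ and $\chi\in(0,1)$, the following hold with probability tending to one.*

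*(i) $\beta^{(k)}\to\hat\beta^*$ as $k\to\infty$. More precisely, with $c=(a-2)/\{3(a-1)\}$,*

$$\|\beta^{(k)}-\hat\beta^*\|\le\rho\lambda\,e^{-c(k-K)/d}\qquad(k\ge K).$$

*(ii) If $\nu=1$, at most $n(p/n)^\chi\log(p\|\beta\|/\lambda)$ variables are ever nonzero during the entire run.*

**Remark 3.2.** The choice $\nu=\eta/20$ is always allowed. The choice $\nu=1$ is allowed when $\lambda/\beta_{\min}\to0$, which is the tuning regime of Fan and Li (2001) and Xiong et al. (2017). Part (i) places no upper bound on $\|\beta\|/\beta_{\min}$.

Informally, the null variables make the algorithm work. When the true variables leave a residual of root mean square $E>\rho\lambda_k$, many null variables enter with tiny coefficients and reduce it to about $\rho\lambda_k$. A true variable then overcomes the penalty if $|\beta_j|>E/\rho$. When $\lambda_k\ll E/\rho$, it moves on to the flat part of the penalty and loses its bias. This lowers $E$ and releases further variables, and the process does not stall if $m<\rho^2$.

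The obstacle is that some null variables also reach the flat part, and could accumulate during an arbitrarily long run. Lemmas A.2, A.4 and A.5 show that they leave faster than they enter.

We next show that (6) is sharp.

**Definition 3.1.** A *screening algorithm* knows $y$ and initially sees no column of $X$. In each round it chooses a Borel set in $\mathbb R^n$, using what it has seen and independent randomness. Every variable whose column lies in that set is *admitted*, and its index and column are revealed. The number of rounds and the amount of computation are unrestricted.

The algorithm may also know $\sigma$ and the values of the coefficients. Sets of the form $\{x:|x'r|>t\}$ give sure independence screening and its iterated form (Fan & Lv, 2008), iterative thresholding, and working-set methods that add the violators of an optimality condition.

OEM is a screening algorithm, for example with $d=2p/n$. Step $k$ needs only the admitted columns and those with $|x_j'(y-X\beta^{(k-1)})|>n\lambda_k$, and the new ones among these are exactly the variables that become nonzero. The value $\lambda_0$ is found by descending the grid in (5) until a variable is admitted.

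**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold with normal errors. Let $M\ge n$, $p/M\to\infty$ and*

$$n\le2(1-\eta)\,m\log(p/M).$$

*For any screening algorithm, the probability that at some round it has admitted all of $S$, and at most $M$ variables in total, tends to zero.*

**Corollary 3.1.** *Suppose that Assumptions 3.1–3.3 hold with normal errors, $\lambda/\beta_{\min}\to0$ and $\log\log(p\|\beta\|/\lambda)=o(L)$.*

*(i) If $\liminf n/(2mL)>1$, then with probability tending to one OEM, with $\nu=1$ and small $\kappa$, converges to $\hat\beta^*$ and admits at most $n(p/n)^{o(1)}$ variables.*

*(ii) If $\limsup n/(2mL)<1$, then with probability tending to one any screening algorithm that admits at most $n(p/n)^{o(1)}$ variables misses a true variable.*

The last result of this section concerns estimators that stop early.

**Definition 3.2.** Vectors $b^{(0)}=0,b^{(1)},b^{(2)},\dots$, each with at most $n$ nonzero entries, form a *convex relaxation sequence* if there are $\lambda^{(i)}>0$ such that, whenever $b^{(i-1)}_j=0$,

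$$|x_j'(y-Xb^{(i)})|\le n\lambda^{(i)},\quad\text{with equality if }b_j^{(i)}\ne0 .$$

Thus $b^{(1)}$ is a lasso estimator, and each later step applies the lasso penalty to the variables that are currently zero. This covers the local linear approximation and the calibrated concave–convex procedure started at zero. The tuning may depend on the data in any way.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, with probability tending to one, every convex relaxation sequence gains at most $(1+o(1))\rho^2$ variables of $S$ per step. Moreover, for $k\ge1$, $b^{(k+1)}=\hat\beta^*$ is possible only if*

$$n\ge(2-o(1))\,p_1\log(p/n)/k .$$

## 4. Discussion on decaying coefficients

Suppose that $\lambda/\beta_{\min}\to0$. Then $\sigma^2/\beta_{\min}^2=o(\rho^2)$, so the term $\sigma^2$ in (3) does not affect the threshold, and we omit it in Table 1. For i.i.d. coefficients proportional to a variable $U$, the ratio $m/p_1$ then tends to $\sup_{t>0}t^{-2}\mathrm E[U^2;|U|\le t]$.

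**Table 1.** Sample sizes in units of $p_1\log(p/n)$, as $p_1\to\infty$.

| Nonzero coefficients | Threshold attained by OEM | Lower bound for the lasso plus one step |
|---|---|---|
| Equal magnitudes | $2$ | $2$ |
| Uniform on $(0,1)$ | $2/3$ | $2$ |
| Proportional to $1/j$ | $1/2$ | $2$ |
| Centred normal | $\approx0.43$ | $2$ |

For geometric decay the gain is unbounded, and OEM can be optimal among all estimators.

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold with normal errors and $\log p=O(L)$. Let $R\to\infty$ with $R=o(\min\{L,p_1\})$. Let the squared nonzero coefficients be $e^{-Rj/p_1}$, $j=1,\dots,p_1$, and let $\sigma^2=p_1e^{-R}/R^2$.*

*(i) If $n\ge(2+\eta)p_1L/R$, then OEM with $\lambda=3\sigma\sqrt{\log p/n}$, $\nu=1$ and small $\kappa$ converges to $\hat\beta^*$ with probability tending to one.*

*(ii) If $n\le(2-\eta)p_1L/R$ and the coefficients occupy uniformly random positions, then no estimator identifies $S$ with probability greater than $1-\eta/2+o(1)$.*

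At this threshold $n/p_1=2L/R$ may diverge arbitrarily slowly. By Theorem 3.3, the number of convex steps needed there is at least of order $R$.

## 5. Concluding remarks

For Gaussian designs, the cost of reaching the oracle solution by screening is set by the effective sparsity (3), and OEM pays exactly this cost. This gives a statistical reason for the proposal of Xiong et al. (2017): there are sample sizes at which the limit of OEM has the oracle property and no fixed number of convex steps has it.

The results have limits. The constant 2 is specific to independent Gaussian covariates. Theorem 3.2 covers screening algorithms, not all polynomial-time algorithms. The proof of Theorem 3.1 uses the linearity of SCAD near zero, so it does not cover the minimax concave penalty. The constant $\kappa_0$ is not optimised, and we have not studied finite-sample behaviour or the data-driven choice of $\lambda$.

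## Appendix: Proofs

Let $A=X/\sqrt n$, with columns $A_j$, and put $\bar y=y/\sqrt n$ and $\sigma_n=\sigma\|\varepsilon\|/\sqrt n$. Let $\bar A=(A_S,\ \varepsilon/\|\varepsilon\|)$, and let $V$ be its column space. Vectors indexed by a subset of the variables are extended by zeros. Set

$$\eta_0=\eta/20,\qquad B=\max\{a/\eta_0,\,1/\nu\},\qquad c_0=1/(8B),\qquad \mu=1/(a-1)<1 .$$

The letter $C$ denotes constants depending only on $(a,\eta,\nu)$. We take $\kappa$ small in terms of these constants, then $\delta\in(0,1/100)$ small in terms of $\kappa$, and then $n$ large. Lemmas A.1–A.5 hold with probability tending to one, simultaneously for all vectors, sets and iteration indices that they mention. The $o(\cdot)$ terms are uniform. Note that $\rho\to\infty$ and $\rho^2=o(n)$.

Call $J\subset S^c$ *small* if $|J|\le5\delta\rho^2$. There are at most $(ep/N)^N$ sets of size at most $N$, so the number of small sets is at most

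$$\exp\{(5/2+o(1))\delta n\}. \tag{A1}$$

The first lemma collects facts about Gaussian matrices. Part (d) is a version, with sharp constant, of an inequality of Raskutti, Wainwright, and Yu (2010).

**Lemma A.1.** *Under Assumptions 3.1 and 3.2, the following hold.*

*(a) $\|\bar A'\bar A-I\|=o(1)$, $\sigma_n=(1+o(1))\sigma$ and $\gamma_1=(1+o(1))p/n$. In particular, $d\to\infty$.*

*(b) For given integers $N\to\infty$ with $N\le p$, every $z$ with at most $N$ nonzero entries satisfies*

$$\big|\|Az\|-\|z\|\big|\le n^{-1/2}\big\{\sqrt N+\sqrt{2N\log(e^2p/N)}\big\}\|z\|.$$

*In particular, $\frac34\|g\|\le\|Ag\|\le2\|g\|$ if $g$ is supported on a small set.*

*(c) For every $r\in\mathbb R^n$, at least $2n$ indices $j$ satisfy $|A_j'r|\ge(1-o(1))\|r\|/\rho$.*

*(d) For $u\in V$ and $z$ supported on $S^c$,*

$$\|u-Az\|+\|z\|_1/\rho\ge(1-o(1))(\|u\|^2+\|z\|^2)^{1/2}.$$

*The same holds if $V$ is enlarged by a random vector independent of $(X,\varepsilon)$.*

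*(e) For fixed $I$, every small $J$ and every family of at most $I$ orthonormal vectors $f_t$ satisfy $\sum_t\|A_J'\bar Af_t\|^2\le9\delta$.*

**Proof.** An $n\times N$ matrix $G$ with i.i.d. $N(0,1/n)$ entries satisfies $|\|Gz\|-1|\le(\sqrt N+t)/\sqrt n$ for all unit $z$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Apply this to $A_S$ and to a rescaling of $A'$. Together with $A_S'\varepsilon/\|\varepsilon\|\sim N(0,I/n)$ and the law of large numbers, it gives (a). Taking $t^2=2N\log(e^2p/N)$ and a union bound gives (b).

For (c), let $t=(1-o(1))\sqrt{2L}$ be the upper $nL^2/p$ quantile of $N(0,1)$. Each half-space $\{x:x'r\ge t\|r\|\}$ with $r\neq0$ contains $nL^2$ columns in expectation, and half-spaces have VC dimension $n+1$. By the relative deviation inequality (Anthony & Shawe-Taylor, 1993), the probability that one of them contains fewer than $nL^2/2$ columns is at most

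$$4\{2ep/(n+1)\}^{n+1}e^{-nL^2/16}\to0 .$$

For (d), we use Gordon's (1988) inequality in the form of Thrampoulidis, Oymak, and Hassibi (2015). If $G$, $g$ and $\tilde g$ have i.i.d. standard normal entries and $f$ is continuous, then

$$\mathrm P\Big(\min_{\|\theta\|=1}\{\|G\theta\|+f(\theta)\}<t\Big)\le2\,\mathrm P\Big(\min_{\|\theta\|=1}\{\|g\|-\tilde g'\theta+f(\theta)\}\le t\Big).$$

The matrix $A_{S^c}$ is rotation invariant and independent of $V$. We may therefore take $V$ to be the range of an independent Gaussian matrix $G_0$ with $o(n)$ columns, and write $u=G_0h/\sqrt n$ with $\|u\|=(1+o(1))\|h\|$. Apply the inequality with $\theta=(h,z)$ and $f(\theta)=\sqrt{2L}\|z\|_1$. The second minimum is at least

$$\|g\|-\Big\{\|\tilde g_h\|^2+\sum_{j\notin S}(|\tilde g_j|-\sqrt{2L})_+^2\Big\}^{1/2}.$$

The term in braces has mean $\dim V+O(pe^{-L}L^{-3/2})=o(n)$, while $\|g\|=(1+o_p(1))\sqrt n$. This proves (d).

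For (e), write $\bar A=O(I+o(1))$, where $O$ has orthonormal columns. Given $O$, the matrix $\Gamma=A_J'O$ has i.i.d. $N(0,1/n)$ entries. The maximum of $(\sum_t\|\Gamma f_t\|^2)^{1/2}$ over the families $(f_t)$ is 1-Lipschitz in the Frobenius norm. Its mean is at most $\sqrt I(\sqrt{|J|}+\sqrt{p_1+1})/\sqrt n=o(1)$. It exceeds its mean by $\sqrt{8\delta}$ with probability at most $e^{-4\delta n}$. Now use (A1). ∎

Let $v(u)$ be the projection of $u\in\mathbb R^n$ onto the ball of radius $\rho$ about zero, and put

$$e(u,z)=u-Az-v(u).$$

The important feature of the next lemma is that the error $\delta^{7/6}$ is of smaller order than $\delta$.

**Lemma A.2.** *Let $u^0\in V$ with $\|u^0\|\le2B\rho$, and let $J$ be small. Let $g$ be supported on $J$ with $\|g\|\le\delta^{1/3}\rho$, and let $z$ be supported on $S^c\setminus J$ with $\|z\|\le\rho$. Put $u=u^0-Ag$ and $r=u-Az$. Then*

$$\langle Az,r\rangle-\|z\|_1\le-\tfrac16\|e(u,z)\|^2-c_0\|z\|^2+C\delta^{7/6}\rho^2+2B\rho(\|r\|-\rho)_+ .$$

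**Proof.** Let $H(t)=\max_{0\le s\le\rho}(st-s^2/2)$ be Huber's function, and define

$$\Psi(u,z)=H(\|u\|)+c_0\|z\|^2-\tfrac12\|u-Az\|^2-\|z\|_1 .$$

Since $H(\|u\|)-\frac12\|u\|^2=-\frac12\|u-v(u)\|^2$, the function $\Psi$ is concave in $u$. Its gradient in $u$ is $-e(u,z)$, which is 1-Lipschitz in $u$.

*Step 1: vectors covered by Lemma A.1(d).* Suppose that $(u,z)$ satisfies that inequality and that $W=(\|u\|^2+\|z\|^2)^{1/2}\le4B\rho$. For $0\le s\le\rho$,

$$\tfrac12\|u-Az\|^2+\|z\|_1\ge s\big(\|u-Az\|+\|z\|_1/\rho\big)-s^2/2\ge sW-s^2/2-o(\rho^2).$$

The left side is therefore at least $H(W)-o(\rho^2)$. The derivative of $t\mapsto H(\sqrt t)$ is at least $c_0$ on $[0,16B^2\rho^2]$. Hence

$$\Psi(u,z)\le o(\rho^2). \tag{A2}$$

*Step 2: fixed $u^0$, $J$ and $g$.* Here $u^0$ may depend on $(A_S,\varepsilon)$. Put $\zeta=2\delta^{1/3}\rho$, so that $\|Ag\|\le\zeta\le\rho$, and write $e^0=e(u^0,z)$.

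If $\|e^0\|>6\zeta$, then $\|e(u,z)\|\ge\frac56\|e^0\|$. Concavity and (A2) give

$$\Psi(u,z)\le o(\rho^2)+\zeta\|e^0\|\le o(\rho^2)+\tfrac14\|e(u,z)\|^2 .$$

Let $Z$ be the set of admissible $z$ with $\|e^0\|\le6\zeta$. Let $\Pi$ be the projection onto the ball of radius $\zeta$, and set

$$f(x)=\sup_{z\in Z}\Psi(u^0+\Pi x,z)_+ ,$$

with $f=0$ if $Z$ is empty. This function is $7\zeta$-Lipschitz and does not depend on $A_J$. Given $\varepsilon$ and the columns outside $J$, the vector $-Ag$ is $N(0,\|g\|^2I/n)$. By Gaussian concentration, $f(-Ag)$ exceeds its conditional median by

$$7\zeta\|g\|\sqrt{8\delta}\le40\,\delta^{7/6}\rho^2$$

with probability at most $e^{-4\delta n}$.

To bound all these medians at once, let $x\sim N(0,I/n)$ be independent of the data. Let $\mathcal G$ be the event that Lemma A.1(d) holds for $V+\mathbb Rx$. Since $\mathrm P(\mathcal G)\to1$, we have $\mathrm P(\mathcal G\mid X,\varepsilon)>1/2$ with probability tending to one. On $\mathcal G$, (A2) gives $f(\|g\|x)\le o(\rho^2)$ for every $(u^0,J,g)$. The law of $f(\|g\|x)$ given the data is the conditional law of $f(-Ag)$ considered above. Thus all the medians are $o(\rho^2)$.

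*Step 3: uniformity.* Take $\delta\rho$-nets for $u^0$ and, for each $J$, for $g$. Their sizes are at most $(C/\delta)^{p_1+1+\rho^2}=e^{o(n)}$. By (A1) and Step 2,

$$\Psi(\tilde u,z)\le\tfrac14\|e(\tilde u,z)\|^2+C\delta^{7/6}\rho^2$$

for all small $J$, all $\tilde u$ formed from net points, and all admissible $z$. A general $u$ lies within $3\delta\rho$ of such a $\tilde u$. Then $\Psi(u,z)\le\Psi(\tilde u,z)+3\delta\rho\|e(\tilde u,z)\|$ and $\|e(\tilde u,z)\|\le\|e(u,z)\|+3\delta\rho$, so

$$\Psi(u,z)\le\tfrac13\|e(u,z)\|^2+C\delta^{7/6}\rho^2 .$$

Finally, with $v=v(u)$ we have $H(\|u\|)=\langle u,v\rangle-\frac12\|v\|^2$. This gives the identity

$$\langle Az,r\rangle-\|z\|_1=\Psi(u,z)-c_0\|z\|^2-\tfrac12\|e(u,z)\|^2+\langle u-v,r-v\rangle .$$

The last term is at most $(\|u\|-\rho)_+(\|r\|-\rho)_+$, and $\|u\|-\rho\le2B\rho$. ∎

From here until the end of the proof of Theorem 3.1, its hypotheses are in force. They imply $\lambda\le B\lambda_K\le\beta_{\min}$ and

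$$T(t):=\sigma_n^2+\sum_{j:\,|\beta_j|\le t}\beta_j^2\le(1-4\eta_0)^2\rho^2t^2\qquad(t\ge\lambda). \tag{A3}$$

Indeed, $T(t)\le(1+o(1))\rho^2t^2/(1+\eta)$, by (6) if $t\ge\beta_{\min}$ and by Assumption 3.3 otherwise.

Put $\beta^{(-1)}=0$ and define

$$\theta_k=\frac{\beta^{(k)}}{\lambda_k},\qquad r_k=\frac{\bar y-A\beta^{(k-1)}}{\lambda_k},\qquad q_k=\frac{d(\beta^{(k)}-\beta^{(k-1)})}{\lambda_k},\qquad \alpha_k=\frac{\lambda_{k-1}}{\lambda_k}.$$

Let $\psi(t)=\operatorname{sign}(t)\min\{\mu(|t|-1)_+,1\}$, applied coordinatewise. The optimality condition for (4) is

$$q_k=A'r_k-\xi_k,\qquad \xi_k=\tau_k-\psi(\theta_k),\qquad \tau_k\in\partial\|\theta_k\|_1 . \tag{A4}$$

It also holds for $k=0$, with $\tau_0=A'r_0$. We have $|\xi_{kj}|\le1$ and $\xi_{kj}\theta_{kj}\ge0$. Moreover, $\xi_{kj}\theta_{kj}=|\theta_{kj}|$ if $|\theta_{kj}|\le1$, and $\xi_{kj}=0$ if $|\theta_{kj}|\ge a$. The definitions give

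$$\theta_k=\alpha_k\theta_{k-1}+q_k/d,\qquad r_{k+1}=\alpha_{k+1}(r_k-Aq_k/d). \tag{A5}$$

Since $|q_{kj}|\ge|A_j'r_k|-1$, Lemma A.1(c) yields

$$\|r_k\|\le(1+o(1))\,\rho\,(1+\|q_k\|/\sqrt n). \tag{A6}$$

The next lemma is a discrete analogue of the smoothing effect of gradient flows (Brezis, 1973). Write $\dot r_i=r_{i+1}-r_i$.

**Lemma A.3.** *Let $k\le K$, or let $k$ be arbitrary if $\nu=1$. Suppose that*

$$\|\beta^{(i)}-\beta\|\le2B\rho\lambda_i \tag{A7}$$

*for all $0\le i<k$. Then $\|q_i\|\le C\rho$ and $\|r_i\|\le(1+o(1))\rho$ for $i\le k$. The sum of $\|\dot r_i\|^2$ over at most $\lceil d\rceil$ consecutive indices below $k$ is at most $C\rho^2/d$.*

**Proof.** Fix $i<k$ and let $\alpha=\alpha_{i+1}\in[1,1+1/d]$. Suppose that $1/2<|\theta_{ij}|<a$. Then either $|\theta_{ij}-\beta_j/\lambda_i|\ge1/4$ or $\lambda_i/4\le|\beta_j|\le B\lambda_i$. By (A7) and (A3), there are at most $C\rho^2$ such $j$. Only these coordinates contribute to $\psi(\alpha\theta_i)-\psi(\theta_i)$, each by at most $a/d$. Hence

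$$\|\psi(\theta_{i+1})-\psi(\theta_i)\|\le(\|q_{i+1}\|+C\rho)/d .$$

Subtract (A4) at $i$ from (A4) at $i+1$, and take the inner product with $q_{i+1}$. Monotonicity of the subdifferential gives $\langle\tau_{i+1}-\tau_i,q_{i+1}\rangle\ge0$, so

$$(1-1/d)\|q_{i+1}\|\le\|q_i+A'\dot r_i\|+C\rho/d .$$

By (A5),

$$Aq_i=(d/\alpha)\{(\alpha-1)r_i-\dot r_i\}. \tag{A8}$$

Since $\|A\|^2\le d$, it follows that

$$\|q_i+A'\dot r_i\|^2\le\|q_i\|^2+2\|r_i\|\|\dot r_i\|-(2/\alpha-1)d\|\dot r_i\|^2\le\|q_i\|^2-\frac d2\|\dot r_i\|^2+\frac4d\|r_i\|^2 .$$

Put $Q_i=\|q_i\|^2+\rho^2$. By (A6), $\|r_i\|^2\le CQ_i$. We obtain

$$Q_{i+1}+\tfrac d2\|\dot r_i\|^2\le(1+C/d)Q_i . \tag{A9}$$

Now consider a block $l\le i\le l'=l+\lceil d\rceil<k$ with $Q_l\le n$. On this block, (A6), (A8) and (A9) give

$$C^{-1}Q_{l'}\le Q_i\le CQ_l,\qquad \|r_i\|\le C\rho,\qquad d^{-1}\sum_i\|Aq_i\|\le C\sqrt{Q_l}.$$

Also $\|\psi(\theta_i)-\psi(\theta_l)\|\le C\rho$. To see this, use (A7) to replace $\theta_i$ and $\theta_l$ by $\beta/\lambda_i$ and $\beta/\lambda_l$. By (A3), at most $C\rho^2$ coefficients have magnitude in $(\lambda_i,a\lambda_l)$.

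Convexity of the $\ell_1$ norm gives

$$\sum_{i=l+1}^{l'}\langle\tau_i,\beta^{(i)}-\beta^{(i-1)}\rangle\ge\|\beta^{(l')}\|_1-\|\beta^{(l)}\|_1\ge\langle\tau_l,\beta^{(l')}-\beta^{(l)}\rangle .$$

Substituting (A4), we find

$$\sum_{i=l+1}^{l'}\frac{\lambda_i}d\|q_i\|^2\le\langle q_l,\beta^{(l')}-\beta^{(l)}\rangle+\sum_{i=l+1}^{l'}\frac{\lambda_i}d\big\{\langle r_i-r_l,Aq_i\rangle+\langle\psi(\theta_i)-\psi(\theta_l),q_i\rangle\big\}.$$

The right side is at most $C\lambda_l\rho\sqrt{Q_l}$, and $\lambda_i\ge\lambda_l/C$. Thus $Q_{l'}\le C_1\rho\sqrt{Q_l}$ for a constant $C_1\ge1$. Since $Q_0=\rho^2$, induction gives $Q_l\le C_1^2\rho^2\le n$ at every multiple $l<k$ of $\lceil d\rceil$. The lemma now follows from (A9) and (A6). ∎

For $k\le K$, write $\alpha=1+\kappa/d$ and

$$h_k=(\beta-\beta^{(k)})_S/\lambda_k,\qquad w_k=(\theta_k)_{S^c},\qquad u_k^0=\bar A\binom{h_k}{\sigma_n/\lambda_k}.$$

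Let $\varphi$ equal 1 on $[0,(1-\eta_0)B]$, equal 0 on $[B,\infty)$, and be linear in between. Let $\mathcal B_k$ be the box of vectors $h$ such that each $h_j$, $j\in S$, lies between $0$ and $(\beta_j/\lambda_k)\varphi(|\beta_j|/\lambda_k)$. Put $D_k=\operatorname{dist}(h_k,\mathcal B_k)$. By (A3),

$$(\|h_k\|^2+\sigma_n^2/\lambda_k^2)^{1/2}\le(1-4\eta_0)B\rho+D_k . \tag{A10}$$

The $j$th endpoints of $\alpha\mathcal B_{k-1}$ and $\mathcal B_k$ differ by at most $\kappa|\beta_j|/(\eta_0d\lambda_k)$, and they agree unless $|\beta_j|\le B\lambda_{k-1}$. Hence, again by (A3),

$$\operatorname{dist}(\alpha h_{k-1},\mathcal B_k)\le\alpha D_{k-1}+C\kappa\rho/d . \tag{A11}$$

The following lemma shows that a small set cannot remain correlated with $u_k^0$ for long.

**Lemma A.4.** *Let $l<k\le\min\{K,\,l+3d/\kappa^2\}$, and suppose that $D_i\le3\sqrt\kappa\rho$ for $l<i\le k$. Then every small $J$ satisfies*

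$$\frac1d\sum_{i=l+1}^k\|A_J'u_i^0\|^2\le C\delta\rho^2/\kappa .$$

**Proof.** Let $\hat h_i$ be the projection of $h_i$ onto $\mathcal B_i$, with $\sigma_n/\lambda_i$ appended. Lemma A.1(e) gives $\|A_J'(u_i^0-\bar A\hat h_i)\|^2\le C\delta\kappa\rho^2$. These terms contribute at most $C\delta\rho^2/\kappa$ in total.

Let $I\le5/\kappa$ be the largest integer with $2^{-I}\lambda_l\ge\lambda_k$. For $0\le t<I$, let group $t$ consist of the $j\in S$ with $2^{-t-1}<|\beta_j|/(B\lambda_l)\le2^{-t}$. Let group $I$ consist of all smaller coefficients and the appended coordinate. The vector $\hat h_i$ vanishes outside these groups.

Put $\omega_{it}=2^{-t}\lambda_l/\lambda_i$ if this number is less than 2, and $\omega_{it}=0$ otherwise. Since $\hat h_{ij}=0$ when $|\beta_j|\ge B\lambda_i$, (A3) shows that the part of $\hat h_i$ in group $t$ has norm at most $B\rho\,\omega_{it}$. Summing geometric series gives $\sum_t\omega_{it}\le4$ and $\sum_i\omega_{it}\le4d/\kappa$.

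Let $s_t$ be the spectral norm of $A_J'\bar A$ restricted to group $t$. The groups are disjoint, so $\sum_ts_t^2\le9\delta$ by Lemma A.1(e). By the Cauchy–Schwarz inequality,

$$\sum_i\|A_J'\bar A\hat h_i\|^2\le B^2\rho^2\sum_i\Big(\sum_t\omega_{it}s_t\Big)^2\le\frac{16B^2\rho^2d}{\kappa}\sum_ts_t^2\le\frac{Cd\delta\rho^2}\kappa .\qquad∎$$

**Lemma A.5.** *The bound (A7) holds for all $i\le K$, and $\|\beta^{(K)}-\beta\|\le3\sqrt\kappa\,\rho\lambda$.*

**Proof.** Call $l\le K$ *good* if (A7) holds for all $i<l$, $\|w_l\|^2\le\delta\rho^2$ and $D_l\le\sqrt\kappa\rho$.

The index 0 is good. Indeed $w_0=0$, and $r_0=u_0^0$ has norm at most $(1+o(1))\rho$ by (A6). Any coordinate of $h_0$ outside its interval satisfies $|h_{0j}|\ge2\ge2|A_j'r_0|$. Hence $D_0\le2\|h_0-A_S'r_0\|=o(\rho)$ by Lemma A.1(a).

Fix a good $l$ and put $N_0=\lceil d/\kappa^2\rceil$. For $k\ge l$, define

$$J_k=\{j\notin S:\ |\theta_{ij}|>1\text{ for some }l\le i\le k\}.$$

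Split $w_k=g_k+z_k$ into its parts on and off $J_k$. We prove by induction that, for $l\le k\le\min\{K,l+2N_0\}$,

$$\|z_k\|^2+\tfrac12|J_k|\le2\delta\rho^2,\qquad\|w_k\|\le\tfrac12\delta^{1/3}\rho,\qquad D_k\le2\sqrt\kappa\rho . \tag{A12}$$

By (A10), these bounds imply (A7) at $k$. They hold at $k=l$, because $\|z_l\|^2+|J_l|\le\|w_l\|^2$. Assume that they hold from $l$ to $k-1$.

*Step 1: preliminary bounds at $k$.* Lemma A.3 gives $\|q_k\|\le C\rho$. On the null coordinates outside $J_k$, (A5) gives $\theta_{kj}^2\le\alpha^2\theta_{k-1,j}^2+2\theta_{kj}q_{kj}/d$. On $J_k\setminus J_{k-1}$, it gives $\frac12\le\alpha^2\theta_{k-1,j}^2+q_{kj}^2/d^2$. Summing these inequalities,

$$\|z_k\|^2+\tfrac12|J_k|\le\alpha^2\|z_{k-1}\|^2+\tfrac12|J_{k-1}|+\frac2d\langle z_k,q_k\rangle+\frac{C\rho^2}{d^2}. \tag{A13}$$

Since $d\to\infty$, it follows from (A5), (A11) and (A13) that $\|w_k\|\le\delta^{1/3}\rho$, that $D_k\le3\sqrt\kappa\rho$, and that $J_k$ is small.

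Put $u_k=u_k^0-Ag_k$, $e_k=e(u_k,z_k)$ and $b_k=\max\{1,\|u_k\|/\rho\}$. By (A10) and $\eta_0B>2$, we have $b_k\le(1-3\eta_0)B$. Furthermore,

$$u_k/b_k+e_k=u_k-Az_k=r_k-Aq_k/d,\qquad\|Aq_k/d\|\le C\rho/\sqrt d=o(\rho). \tag{A14}$$

In particular, $\|u_k-Az_k\|\le(1+o(1))\rho$ and $\|Az_k\|\le C\rho$.

*Step 2: few null variables enter $J_k$.* The entries of $z_k$ lie in $[-1,1]$, so (A4) gives $\langle z_k,q_k\rangle=\langle Az_k,r_k\rangle-\|z_k\|_1$. By (A14) and Lemma A.2,

$$\langle z_k,q_k\rangle\le-\tfrac16\|e_k\|^2-c_0\|z_k\|^2+C\delta^{7/6}\rho^2 . \tag{A15}$$

Take $3\kappa\le c_0$, so that $\alpha^2-1\le c_0/d$. Insert (A15) into (A13) and sum over the steps from $l+1$ to $k$. For small $\delta$, this gives

$$\|z_k\|^2+\tfrac12|J_k|+\frac1{3d}\sum_{i=l+1}^k\|e_i\|^2\le\alpha^2\delta\rho^2+C\delta^{7/6}\rho^2/\kappa^2\le2\delta\rho^2 . \tag{A16}$$

This proves the first bound in (A12).

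*Step 3: the null coefficients decay.* We have $\langle g_k,\xi_k\rangle\ge0$. By (A4), (A14) and Lemma A.1(b),

$$\langle g_k,q_k\rangle\le\|g_k\|\|A_{J_k}'u_k^0\|-\frac{\|g_k\|^2}{2B}+2\|g_k\|\|e_k\|+o(\rho^2).$$

Adding (A15) and using Young's inequality,

$$\langle w_k,q_k\rangle\le-c_0\|w_k\|^2+C\big(\|A_{J_k}'u_k^0\|^2+\|e_k\|^2+\delta^{7/6}\rho^2\big).$$

Insert this into $\|w_k\|^2\le\alpha^2\|w_{k-1}\|^2+2\langle w_k,q_k\rangle/d$, and sum over the steps from $l+1$ to $k$. Since $J_i\subset J_k$ for $i\le k$, Lemma A.4 and (A16) give

$$\|w_k\|^2+\frac{c_0}d\sum_{i=l+1}^k\|w_i\|^2\le C\delta\rho^2/\kappa . \tag{A17}$$

For small $\delta$, this proves the second bound in (A12).

*Step 4: the true coefficients follow the box.* Let $f$ be $h_k$ minus its projection onto $\mathcal B_k$, so that $\|f\|=D_k$. Put $c_1=\eta_0/B$. We claim that

$$f_j(h_{kj}/b_k-\xi_{kj})\ge c_1f_j^2\qquad(j\in S). \tag{A18}$$

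By symmetry, assume $\beta_j>0$. There are three cases with $f_j\neq0$.

- If $f_j<0$, then $h_{kj}=f_j$ and $\theta_{kj}>0$. Thus $\xi_{kj}\ge0$ and (A18) holds.
- If $f_j>0$ and $\xi_{kj}\le0$, then (A18) follows from $h_{kj}\ge f_j$.
- If $f_j>0$ and $\xi_{kj}>0$, then $0\le\theta_{kj}<a$, and so $h_{kj}\le\beta_j/\lambda_k$. Since $h_{kj}$ lies above its interval, $\varphi(\beta_j/\lambda_k)<1$. Hence $h_{kj}>(1-\eta_0)B-a\ge(1-2\eta_0)B$. Using $\xi_{kj}\le1$, we get
$$\frac{h_{kj}}{b_k}-\xi_{kj}\ge\frac{h_{kj}}B\Big(\frac1{1-3\eta_0}-\frac1{1-2\eta_0}\Big)\ge c_1f_j .$$

This proves (A18). By (A4), (A14) and Lemma A.1(a), the vector $(q_k)_S$ differs from $h_k/b_k-(\xi_k)_S$ by at most $C(\|e_k\|+\|g_k\|)+o(\rho)$ in norm. Also $\alpha h_{k-1}=h_k+(q_k)_S/d$. If $D_k>0$, convexity of the distance function gives

$$\operatorname{dist}(\alpha h_{k-1},\mathcal B_k)\ge D_k+\frac{\langle f,(q_k)_S\rangle}{d\,D_k}.$$

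Combining this with (A11) and (A18),

$$(1+c_1/d)D_k\le\alpha D_{k-1}+\frac Cd\big(\kappa\rho+\|e_k\|+\|g_k\|\big).$$

The inequality is trivial if $D_k=0$. Take $\kappa\le c_1/2$ and iterate, bounding $\sum_i\|e_i\|$ by (A16) and the Cauchy–Schwarz inequality. We obtain

$$D_k\le e^{-c_1(k-l)/(3d)}D_l+C\big(\kappa+\delta^{1/3}+\sqrt\delta/\kappa\big)\rho\le\big\{e^{-c_1(k-l)/(3d)}+\tfrac12\big\}\sqrt\kappa\rho . \tag{A19}$$

This completes the induction for (A12).

*Step 5: the next good index.* Suppose that $l+2N_0\le K$. By (A17), some $i\in(l+N_0,\,l+2N_0]$ satisfies $\|w_i\|^2\le C\kappa\delta\rho^2\le\delta\rho^2$. By (A19), $D_i\le\sqrt\kappa\rho$. So $i$ is good.

Repeating the argument from each good index, we reach $K$. All repetitions take place on the same event, so their number does not matter. Finally, $\mathcal B_K=\{0\}$ because $B\lambda_K\le\beta_{\min}$. Therefore

$$\|\beta^{(K)}-\beta\|\le(D_K+\|w_K\|)\lambda_K\le3\sqrt\kappa\rho\lambda.\qquad∎$$

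**Proof of Theorem 3.1.** (i) Let $r^*=\bar y-A\hat\beta^*$ and $\Delta_k=\beta^{(k)}-\hat\beta^*$. We have $A_S'r^*=0$ and $\|r^*\|\le\sigma_n$, and $r^*$ is independent of $A_{S^c}$. With probability tending to one, therefore,

$$\|A'r^*\|_\infty\le\sigma_n\sqrt{2\log p/n}\le(1-\eta_0)\lambda .$$

Lemma A.1(a) gives $\|\hat\beta^*-\beta\|=o(\rho\lambda)$. By Lemma A.5, $\|\Delta_K\|\le\eta_0\rho\lambda/4$ for small $\kappa$.

Define the seminorm $|x|_*^2=d\|x\|^2-\|Ax\|^2$. For $k>K$, (A4) reads

$$d\Delta_k=(dI-A'A)\Delta_{k-1}+A'r^*-\lambda\xi_k .$$

For $j\in S$, the derivative of the penalty vanishes at $\hat\beta_j^*$, so $\lambda\xi_{kj}\Delta_{kj}\ge-\mu\Delta_{kj}^2$. For $j\notin S$, we have $\lambda\xi_{kj}\Delta_{kj}\ge\lambda|\Delta_{kj}|-\mu\Delta_{kj}^2$. Taking the inner product with $2\Delta_k$ gives

$$|\Delta_k|_*^2+2\big\{\|A\Delta_k\|^2-\mu\|\Delta_k\|^2+\eta_0\lambda\|(\Delta_k)_{S^c}\|_1\big\}\le|\Delta_{k-1}|_*^2 . \tag{A20}$$

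In particular, $(d-2)\|\Delta_k\|^2\le|\Delta_{k-1}|_*^2$.

Suppose that $|\Delta_{k-1}|_*\le|\Delta_K|_*$, which holds for $k=K+1$. Then $\|\Delta_k\|\le\eta_0\rho\lambda/2$. Lemma A.1(a) and (d) give

$$\|A\Delta_k\|^2\ge(1-o(1))\|\Delta_k\|^2-2\|\Delta_k\|\,\|(\Delta_k)_{S^c}\|_1/\rho .$$

The expression in braces in (A20) is therefore at least $(1-\mu)\|\Delta_k\|^2/2$. Hence

$$\{1+(1-\mu)/d\}\,|\Delta_k|_*^2\le|\Delta_{k-1}|_*^2 .$$

By induction this holds for all $k>K$. Since $c=(1-\mu)/3$, part (i) follows.

(ii) By (i), (A7) holds at every index, so Lemma A.3 applies throughout. A variable can become nonzero at step $k$ only if $|A_j'r_k|>1$. For $k>K+Cd\log p$, part (i) gives $\gamma_1\|\Delta_{k-1}\|<\eta_0\lambda$, and then $\|A'r_k\|_\infty<1$. Also $K\le C\kappa^{-1}d\log(p\|\beta\|/\lambda)$.

Divide the first $K+Cd\log p$ steps into stretches of at most $td$ steps, where $t\le1$ is a small constant. Consider a stretch starting at $l$. For any $J$ of size $\lceil\rho^2\rceil$, Lemma A.1(b) gives $\|A_J\|\le3$, so

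$$\sum_{j\in J}\max_k|A_j'(r_k-r_l)|^2\le td\sum_i\|A_J'\dot r_i\|^2\le Ct\rho^2 .$$

Choose $t$ with $Ct<\chi^2/16$. Then fewer than $\lceil\rho^2\rceil$ of the correlations $A_j'r_k$ move by $\chi/4$ or more during the stretch.

Any other variable that becomes nonzero in the stretch has $|A_j'r_l|\ge1-\chi/4$. Let $N=\lceil n(p/n)^\chi\rceil$. For $|J|=N$, Lemmas A.1(b) and A.3 give

$$\|A_J'r_l\|^2\le(1-\chi+o(1))N<(1-\chi/4)^2N .$$

So there are fewer than $N$ such variables. The total over all stretches is $O\{N\log(p\|\beta\|/\lambda)\}$. Applying this with $\chi/2$ in place of $\chi$ absorbs the constant. ∎

**Lemma A.6.** *Suppose that an algorithm screens $N$ i.i.d. $N(0,I_n)$ vectors for a fixed finite number of rounds, using side information independent of them. If the union of its sets always has Gaussian measure $\pi<1$ at the end, the number of vectors admitted is $\operatorname{Bin}(N,\pi)$. If the measure is always at most $\pi$, this number is stochastically no larger.*

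**Proof.** Let $s$ be the measure of the union so far. Given the history, the unseen vectors are i.i.d. from the normal law restricted to the complement of this union. If the next round raises the measure to $s'$, each of them is admitted with probability $(s'-s)/(1-s)$. A direct calculation shows that, for $t\in[0,1]$,

$$t^{\#\text{admitted}}\Big\{1-(1-t)\frac{\pi-s}{1-s}\Big\}^{\#\text{unseen}}$$

is a martingale. Comparing its first and last values identifies the binomial generating function. For the second claim, add one round that enlarges the union to measure $\pi$. ∎

**Proof of Theorem 3.2.** Our bounds do not depend on the number of rounds, so by monotone convergence we may take it to be finite. Put $L'=\log(p/M)$ and $\pi=4M/p$. Since $L'=o(n)$, the hypothesis forces $m\to\infty$.

Stop the algorithm when the union of its sets is about to exceed measure $\pi$, and shrink the last set so that the measure is exactly $\pi$. If it never stops in this way, enlarge the union to measure $\pi$ at the end. The null columns are independent of $(y,X_S)$. By Lemma A.6, the modified algorithm admits $\operatorname{Bin}(p-p_1,\pi)$ of them, which exceeds $M$ with probability tending to one. On that event, the original algorithm can succeed within its budget only before the stop. It suffices to show that the modified algorithm admits all of $S$ with probability $o(1)$.

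Let $t=|\beta_j|$ for an index $j$ attaining the maximum in (3), and put

$$G=\{i\in S:|\beta_i|\le t\},\qquad u=X_G\beta_G+\sigma\varepsilon,\qquad \ell=\min\{|G|,\lfloor\eta m/4\rfloor\}.$$

The entries of $u$ have variance $mt^2$. For $D\subset G$ of size $\ell$, let $F_D$ be the event that the modified algorithm admits all of $D$ when the columns in $G\setminus D$ are withheld from it.

If the actual run admits all of $S$, let $D$ consist of the first $\ell$ members of $G$ admitted, breaking ties arbitrarily. The two runs choose the same sets up to and including the round that completes $D$. Hence some $F_D$ occurs.

For fixed $D$, the event $F_D$ depends only on $X_D$, $u$, $X_{G^c}$ and the randomisation. Let $\mathrm Q$ be the law under which these four objects are independent with their true marginal distributions. Lemma A.6 gives $\mathrm Q(F_D)\le\pi^\ell$.

The true law differs from $\mathrm Q$ only in the joint law of $X_D\beta_D/\|\beta_D\|$ and $u/(t\sqrt m)$. These form $n$ independent standard normal pairs with correlation $\varrho$, where

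$$\varrho^2=\|\beta_D\|^2/(mt^2)\le\ell/m\le\eta/4 .$$

Let $\Lambda$ be the likelihood ratio and let $s=\eta/4$. A Gaussian integral gives

$$\mathrm E_{\mathrm Q}\Lambda^{1+s}=\{(1-\varrho^2)^s(1-s^2\varrho^2)\}^{-n/2}\le\exp\Big\{\frac{ns(1+s)\varrho^2}{2(1-\varrho^2)}\Big\}.$$

By Hölder's inequality and $n\le2(1-\eta)mL'$,

$$\log\mathrm P(F_D)\le\frac{ns\varrho^2}{2(1-\varrho^2)}+\frac{s\ell\log\pi}{1+s}\le s\ell L'\Big\{\frac{1-\eta}{1-\eta/4}-\frac{1-o(1)}{1+\eta/4}\Big\}\le-\frac{\eta^2\ell L'}{10}.$$

If $\ell=|G|$, there is only one $D$. Otherwise $\ell\ge\eta m/8$ and $|G|\le n\le2mL'$, so there are at most $(16eL'/\eta)^\ell$ choices of $D$. Since $L'\to\infty$, the union bound tends to zero. ∎

**Proof of Corollary 3.1.** For (i), apply Theorem 3.1 with a sufficiently small $\eta$, and let $\chi$ tend to zero slowly. For (ii), apply Theorem 3.2 with $\log(p/M)=(1-o(1))L$. ∎

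**Proof of Theorem 3.3.** Let $r=\bar y-Ab^{(i)}$. At least one of the $2n$ indices in Lemma A.1(c) has $b_j^{(i-1)}=0$, and for it $|A_j'r|\le\lambda^{(i)}$. Hence $\|r\|\le(1+o(1))\rho\lambda^{(i)}$.

Each variable of $S$ gained at step $i$ has $|A_j'r|=\lambda^{(i)}$. By Lemma A.1(a), their number is at most

$$\|A_S'r\|^2/(\lambda^{(i)})^2\le(1+o(1))\rho^2 .$$

If $b^{(k+1)}=\hat\beta^*$, then $A_S'r=0$ at that step, so it gains no variable of $S$. Almost surely, $\hat\beta^*$ has no zero entry on $S$. Thus $p_1\le(1+o(1))k\rho^2$. ∎

**Proof of Theorem 4.1.** We have

$$m\le(1-e^{-R/p_1})^{-1}+p_1/R^2=(1+o(1))p_1/R .$$

Under the condition in (i), $\lambda^2/\beta_{\min}^2=O(1/R)$. By Remarks 3.1 and 3.2, Theorem 3.1 applies with $\eta/4$ in place of $\eta$. This proves (i).

For (ii), note that $\|\beta\|^2/\sigma^2\le Re^R$. The mutual information between $S$ and $(X,y)$ is therefore at most

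$$\tfrac n2\log(1+Re^R)=(1+o(1))nR/2 .$$

Also $\log\binom p{p_1}\ge p_1L$. Fano's inequality bounds the probability of identifying $S$ by

$$\frac{(1+o(1))nR/2+\log2}{p_1L}\le1-\frac\eta2+o(1).\qquad∎$$
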